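# Sparsity of Interference Prices in Dense OFDM Networks with Non-Separable Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed interference pricing, each of $M$ users announces a price on each of $K$ OFDM sub-channels. We ask how many of these $MK$ prices are nonzero at equilibrium when utilities depend on total rate. We assume independent Rayleigh fading, mean gains within a constant factor of one another, and signal-to-noise ratios at most polynomial in $MK$. With high probability, for all utilities and all equilibria at once, a user with power to spare occupies at most one sub-channel and a power-limited user at most two, apart from $\tilde O(M^{2/3}K^{1/3}+K)$ further user–sub-channel pairs. Hence at most $(2+o(1))M$ prices are nonzero once $M/K$ exceeds a suitable power of $\log M$. In that regime, low-SNR examples with channel-dependent concave utilities show that the exponents are exact and that the second sub-channel is needed, even at the global optimum. With linear utilities, in contrast, every local optimum gives each user at most one sub-channel, apart from $\tilde O(K)$ pairs. Both upper bounds also hold for a dense cluster inside a larger network.**

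## I. Introduction

Transmitters that share an OFDM band can coordinate by exchanging *interference prices*, which report the marginal loss of utility per unit of interference. The nominal overhead is one price per user per sub-channel. However, a user's price is zero on any sub-channel that it leaves empty. The number of prices needed to sustain an operating point is therefore determined by how widely the users spread their power.

The Asynchronous Distributed Pricing (ADP) algorithm was introduced in [2] for utilities that are separable across sub-channels. For a separable utility such as the sum of log-SINRs, every user occupies every sub-channel, and all $MK$ prices are positive. Shi, Berry and Honig [1] considered non-separable utilities, which depend on the total rate. They gave a modified algorithm (MADP) whose fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions, and tested it with i.i.d. Rayleigh sub-channels. Later work, such as [3], [4], widened the conditions under which pricing converges.

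Here we ask what the fixed points look like. We show that in a dense Rayleigh network they are all close to channel assignments. We determine the largest possible deviation up to logarithmic factors, and we show that among local optima a large deviation requires non-separable utilities.

The closest earlier result concerns the parallel multiple access channel. Mertikopoulos *et al.* [5], [6] showed that the sharing graph at the equilibrium of selfish waterfilling is almost surely a forest, so that at most $K-1$ users split their power. That argument uses a common receiver, whose state is described by $K$ numbers. In an interference network every user sees its own interference and its own prices. Single-carrier transmission also arises in the energy-efficiency game of [7], for a different objective. Hayashi and Luo [8] and Zhao and Pottie [9] proved that orthogonal allocations are optimal when cross gains are strong enough. Those results limit the users per sub-channel at an optimum, under gain conditions that many pairs of Rayleigh links violate. We know of no earlier bound on the sub-channels per user at the KKT points of a fading interference network.

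Our proofs borrow Maurey's sampling argument [10] and an $\ell_1$ embedding estimate of Kashin type [11]. Deducing sparsity from a random Hessian has a precedent in quadratic programming [12].

Section II gives the model, and Section III the upper bounds. Section IV constructs networks that nearly attain the main bound, and Section V concludes.

## II. System Model

There are $M$ transmitter-receiver pairs (users) and $K\ge2$ sub-channels. The gain from transmitter $i$ to receiver $j$ on sub-channel $k$ is $H_{ij}^k$, and user $i$ transmits there with power $p_i^k\ge0$. With noise power $n_0>0$, let

$$J_i^k=n_0+\sum_{j\ne i}p_j^kH_{ji}^k,\qquad T_i^k=J_i^k+p_i^kH_{ii}^k .$$

User $i$ has rate $c_i=\sum_k\log(T_i^k/J_i^k)$ and a differentiable utility $u_i(c_i)$ with $u_i'>0$. As in [1], the problem is

$$\max\ \sum_iu_i(c_i)\quad\text{s.t.}\quad \sum_kp_i^k\le P_i^{max}\ \text{ for all } i. \tag{P$_0$}$$

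Write $w_i=u_i'(c_i)$. The price announced by user $i$, and the total price it pays per unit power, are

$$\pi_i^k=w_i\Big(\frac1{J_i^k}-\frac1{T_i^k}\Big),\qquad \Pi_i^k=\sum_{j\ne i}\pi_j^kH_{ij}^k .$$

Call the pair $(i,k)$ *active* if $p_i^k>0$, or equivalently $\pi_i^k>0$. A *price equilibrium* is a KKT point of P$_0$. That is, there are $\mu_i\ge0$, equal to zero for users with slack power constraints, such that

$$w_i\frac{H_{ii}^k}{T_i^k}\le\Pi_i^k+\mu_i,\quad\text{with equality if $(i,k)$ is active.}\tag{1}$$

Price equilibria include all local optima and all fixed points of ADP and MADP.

Let $d_i$ be the number of sub-channels on which user $i$ is active. Set $q_i=1$ if its power constraint is slack, and $q_i=2$ otherwise. The *excess* of a set $G$ of users is

$$\mathcal E_G=\sum_{i\in G}(d_i-q_i)^+ .$$

These users announce at most $2|G|+\mathcal E_G$ nonzero prices.

We assume Rayleigh fading: $H_{ij}^k=\ell_{ij}X_{ij}^k$, where the mean gains $\ell_{ij}>0$ are fixed and the $X_{ij}^k$ are i.i.d. exponential with mean one. A set $G$ is a *$\Lambda$-cluster* if

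$$\ell_{ji}\le\Lambda\ell_{ji'}\quad\text{and}\quad\ell_{ij}\le\Lambda\ell_{i'j}\qquad\text{for all } i,i'\in G\text{ and all } j .$$

This includes $j=i$, so direct links in a cluster have only a bounded advantage on average. For example, let the mean gain be $(1+\text{distance})^{-4}$, and let the transmitters and receivers of $G$ lie in a region of diameter $D$. Then $\Lambda=(1+D)^4$ works, wherever the other users are placed.

Throughout, $L$ is a number with $L\ge4\log(MK)$. The event

$$\Omega=\{e^{-L}\le X_{ij}^k\le L\ \text{ for all } i,j,k\}$$

fails with probability at most $2M^2Ke^{-L}\le1/(4M^2)$. The letters $C,c$ denote positive constants that depend at most on $\Lambda$ and may change from line to line. The notation $\tilde O$ hides powers of $\log(MK)$.

## III. Sparsity of the Equilibria

### A. General Utilities

*Proposition 1:* Let $G$ be a $\Lambda$-cluster of $n$ users. With probability at least $1-M^{-2}$, the following holds simultaneously for all utilities, and for all power limits and noise levels with $\sum_jP_j^{max}\ell_{ji}\le e^Ln_0$ for $i\in G$. Every price equilibrium satisfies

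$$\mathcal E_G\le C\big(n^{2/3}K^{1/3}L^3+KL^5\big).\tag{2}$$

In particular, if $n/(KL^9)\to\infty$, the cluster announces at most $(2+o(1))n$ nonzero prices. For any $n$ and $K$, it announces $O(n+KL^9)$ of them.

The proof is in the Appendix, and we indicate the idea here. By (1), the $K$ points $(\Pi_i^k,H_{ii}^k/T_i^k)$ lie on or below a line, and the active ones lie on it. The line passes through the origin if the power constraint is slack. Points in general position would therefore give $d_i\le q_i$.

The points are not in general position, because the powers and prices adapt to the fading and can create ties. We show that this adaptation is limited. Up to relative error $\delta$, everything the cluster sees is described by $\tilde O(K/\delta^2)$ bits. For each description, near-ties contribute an excess of about $\delta n$. Balancing these two quantities gives (2).

### B. Linear Utilities

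Linear utilities are the case in which a function of total rate is also channel-separable. Their local optima obey a much stronger bound.

*Proposition 2:* Let $G$ be a $\Lambda$-cluster. With probability at least $1-M^{-2}$, the following holds simultaneously for all power limits, noise levels and weights $w_i>0$. Every local maximum of $\sum_iw_ic_i$ satisfies

$$\sum_{i\in G}(d_i-1)^+\le CKL^2 .$$

*Proof:* Rescale so that $1\le\ell_{ij}\le\Lambda^2$ for $i,j\in G$, and assume $\Omega$. Let $x$ be a perturbation supported on active pairs with $\sum_kx_i^k=0$ for every $i$. Put $y_i^k=\sum_{j\ne i}H_{ji}^kx_j^k$. Small steps along both $x$ and $-x$ are feasible, so

$$\sum_{i,k}w_i\left[\frac{(y_i^k)^2}{(J_i^k)^2}-\frac{(y_i^k+H_{ii}^kx_i^k)^2}{(T_i^k)^2}\right]\le0 .$$

Since $J_i^k\le T_i^k$, this implies

$$\sum_{i,k}\omega_i^kx_i^k\,(H_{ii}^kx_i^k+2y_i^k)\ge0,\qquad\omega_i^k=\frac{w_iH_{ii}^k}{(T_i^k)^2}.\tag{3}$$

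For each transmitting user $i\in G$, let $l(i)$ be an active sub-channel with the smallest $\omega_i^k$. It suffices to show that, for every $k$, fewer than $m=\lceil C_1L^2\rceil$ users of $G$ are active on $k$ and have $l(i)\ne k$. Here $C_1$ is a large constant.

Suppose there are $m$ such users. Write $\omega_i=\omega_i^k$ and $\omega_i'=\omega_i^{l(i)}\le\omega_i$. Taking $x_i^k=-x_i^{l(i)}=t_i$ in (3) gives a positive semidefinite $m\times m$ matrix $Q$ with $Q_{ii}\le2\Lambda^2L\omega_i$ and, for $i\ne j$,

$$Q_{ij}=\omega_iH_{ji}^k+\omega_jH_{ij}^k+\mathbf 1_{\{l(i)=l(j)\}}\big(\omega_i'H_{ji}^{l(i)}+\omega_j'H_{ij}^{l(i)}\big).$$

From $e^{-L}\max(\omega_i,\omega_j)\le Q_{ij}\le\sqrt{Q_{ii}Q_{jj}}$ we get $\omega_i/\omega_j\le e^{CL}$.

Normalize $\max_i\omega_i=1$. Round all $\omega_i,\omega_i'$ up to multiples of $e^{-C'L}$, with $C'$ so large that each off-diagonal entry changes by at most $\min_i\omega_i/m$. Then replace the diagonal entries by $D_i=3\Lambda^2L\tilde\omega_i$, where $\tilde\omega_i$ is the rounded value. The change in the matrix is diagonally dominant with positive diagonal, so the new matrix $\tilde Q$ is positive semidefinite.

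There are at most $e^{CmL}$ choices of $k$, the users, the $l(i)$ and the rounded values. Fix one. The variables $\rho_{ij}=\tilde Q_{ij}/\sqrt{D_iD_j}$, $i<j$, are then independent. Each contains an independent exponential summand of mean at least $1/(3\Lambda^2L)$, so its density is at most $3\Lambda^2L$.

Reveal the normalized matrix one row at a time. Suppose its leading $t\times t$ block $B$ is positive semidefinite. The next block can be positive semidefinite only if the $t$ new entries lie in $\{B^{1/2}v:\|v\|_2\le1\}$. Since $B$ has unit diagonal, $\det B\le1$, and this set has volume at most $(2\pi e/t)^{t/2}$. The conditional probability is thus at most

$$(3\Lambda^2L)^t(2\pi e/t)^{t/2},$$

which is below $e^{-t}$ for $t\ge m/2$ if $C_1$ is large. Hence $\Pr(\tilde Q\succeq0)\le e^{-m^2/4}$. The union bound gives $e^{CmL-m^2/4}\le e^{-L}$. ■

### C. Comparison of the Two Bounds

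Condition (1) involves the utilities only through the slopes $w_i$. Every price equilibrium is therefore also a KKT point of some weighted sum rate. Proposition 2 shows that a point with many split users cannot be a local maximum of that weighted sum. Curvature of $u_i$ in the total rate can nevertheless make such a point globally optimal, as we show next.

## IV. Extremal Networks

In this section $\ell_{ij}=1$, $P_i^{max}=1$, $L=4\log(MK)$, and $G$ is the whole network.

*Proposition 3:* Suppose $M\ge CKL^7$ for a sufficiently large absolute constant $C$. With probability at least $1-1/M$, both of the following hold.

(a) There are smooth increasing concave utilities and a noise level $n_0\ge1$ such that every price equilibrium has

$$\mathcal E_G\ge c\,M^{2/3}K^{1/3}L^{-2/3}.$$

(b) There are smooth increasing concave utilities and a noise level $n_0\ge1$ such that, at every price equilibrium, at least $M/50$ users have $d_i\ge2$.

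In each case the conclusion applies to the global optimum, and the hypothesis of Proposition 1 is satisfied. Thus the exponents in (2) are exact, and the allowance $q_i=2$ cannot be lowered to one. The utilities and the noise level are chosen after the fading is known.

### A. A Low-SNR Limit

Assume $\Omega$. Let $X_i^{(1)}\ge X_i^{(2)}\ge\cdots$ be the ordered direct gains of user $i$, with $X_i^{(K+1)}=0$. For each $k$, choose a set $S_k$ of *anchors*: users whose best sub-channel is $k$ and who satisfy $X_j^{(1)}-X_j^{(2)}\ge1$.

For each anchor $j$, fix a smooth convex function $\psi_j$ on $\mathbb R$ with $\frac12\le\psi_j'\le2$. For each other user $i$, fix a smooth concave function $\varphi_i$ with $\varphi_i'>0$. Define the utilities by

$$u_j'(c)=\frac{n_0^2}{X_j^{(1)}}\,\psi_j'\!\left(\frac{n_0^2}{X_j^{(1)}}\Big[\log\Big(1+\frac{X_j^{(1)}}{n_0}\Big)-c\Big]\right),\qquad u_i(c)=\varphi_i(n_0c).$$

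They are increasing and concave. Let $\mathbf p$ denote the powers of the non-anchors. Let $I_j(\mathbf p)$ be the interference at anchor $j$ on its best sub-channel when every anchor puts full power on its own best sub-channel. This is an affine function of $\mathbf p$, so

$$\Phi(\mathbf p)=\sum_{i\text{ non-anchor}}\varphi_i\Big(\sum_kX_{ii}^kp_i^k\Big)-\sum_{j\text{ anchor}}\psi_j(I_j(\mathbf p))$$

is concave.

*Lemma 1:* Fix a neighborhood of the set of feasible maximizers of $\Phi$. For all sufficiently large $n_0$, every price equilibrium has $\mathbf p$ in that neighborhood.

*Proof:* At any feasible profile, $n_0\le J_i^k\le T_i^k\le n_0+ML$. The anchors' prices are at most 2, and the other prices are $O(1/n_0)$. So all $\Pi_i^k$ stay bounded as $n_0\to\infty$.

For an anchor and large $n_0$, the left side of (1) on its best sub-channel exceeds that on any other by at least $n_0/(4L)$. At equilibrium it therefore puts full power on its best sub-channel.

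With the anchors so placed, the argument of $\psi_j'$ tends to $I_j(\mathbf p)$, and the price of anchor $j$ on its best sub-channel tends to $\psi_j'(I_j(\mathbf p))$. Also $n_0c_i\to\sum_kX_{ii}^kp_i^k$ for non-anchors. These limits are uniform in $\mathbf p$, so the gradient of the total utility in $\mathbf p$ converges uniformly to $\nabla\Phi$. Every limit point of equilibria is thus a KKT point of $\Phi$, and hence a maximizer. ■

### B. Proof of Proposition 3

The gaps $X_i^{(1)}-X_i^{(2)}$ and $X_i^{(2)}-X_i^{(3)}$ are independent exponentials with rates 1 and 2. They are also independent of the ranking of the sub-channels. By the Chernoff bound, each sub-channel has at least $M/(4K)$ candidate anchors. This estimate, and each concentration estimate below, fails with probability $O(MKe^{-L})$ or less.

*Part (a).* Take a large constant $C_0$ and a small constant $c_0$, and then take the constant in $M\ge CKL^7$ large. Put

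$$\delta=c_0(K/M)^{1/3}L^{-2/3},\qquad m=\delta M/K,\qquad s=\lceil C_0mL^3\rceil .$$

Then $m\ge L^4$ and $s\le M/(4K)$. Choose $s$ anchors per sub-channel, using the direct gains only.

Call user $i$ a *splitter* if $X_i^{(1)}-X_i^{(2)}\le\delta$ and $X_i^{(2)}-X_i^{(3)}\ge1$. This has probability $(1-e^{-\delta})e^{-2}\in[\delta/8,\delta/7]$. Let $R_k$ be the set of splitters that have $k$ among their two best sub-channels. By the Chernoff bound, there are at least $\delta M/10$ splitters, and $|R_k|\le m$ for all $k$.

The cross gains are independent of these choices. Bernstein's inequality gives, for all $k$ and all non-anchors $i$,

$$\Big|\sum_{j\in S_k}X_{ij}^k-s\Big|\le C\sqrt{sL}.\tag{4}$$

Let $B_k=(X_{ij}^k)_{i\in R_k,\,j\in S_k}$. We claim that

$$\|B_k^{\mathsf T}y\|_1\ge\frac{s}{32}\|y\|_2\quad\text{for all }y.\tag{5}$$

For a fixed unit vector $y$, the entries of $B_k^{\mathsf T}y$ are independent and log-concave with variance one. A log-concave density on the line with variance one is bounded by one [13, Lemma 5.5]. So each entry exceeds $1/8$ in absolute value with probability at least $3/4$. By Hoeffding's inequality, $\|B_k^{\mathsf T}y\|_1\ge s/16$ except with probability $e^{-s/8}$. On $\Omega$, this norm is $sL\sqrt m$-Lipschitz in $y$. A union bound over a net of mesh $1/(32L\sqrt m)$ on the unit sphere, which has at most $(96L\sqrt m)^m$ points, proves (5).

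Let $\varphi_i(r)=v_ir$, with $v_i=s/X_i^{(1)}$ for splitters and $v_i=s/(2L)$ for the other non-anchors. Then

- $(1-\delta)s\le v_iX_{ii}^k\le s$ for $i\in R_k$;
- $v_iX_{ii}^k\le(1-1/L)s$ for every other non-anchor $i$.

By (4), the vector with entries $v_iX_{ii}^k-\sum_{j\in S_k}X_{ij}^k$, $i\in R_k$, has Euclidean norm at most

$$\delta s\sqrt m+C\sqrt{msL}\le\big(c_0^{3/2}+CC_0^{-1/2}\big)\frac sL\le\frac{s}{128L}.$$

The image under $B_k$ of the cube $[-\frac1{4L},\frac1{4L}]^s$ has support function $\|B_k^{\mathsf T}y\|_1/(4L)$. By (5), it contains the ball of radius $s/(128L)$. Hence there are $\nu_j\in[1-\frac1{4L},1+\frac1{4L}]$ with

$$\sum_{j\in S_k}\nu_jX_{ij}^k=v_iX_{ii}^k\qquad(i\in R_k).\tag{6}$$

For non-anchors $i\notin R_k$, (4) gives

$$\sum_{j\in S_k}\nu_jX_{ij}^k\ge\Big(1-\frac1{4L}\Big)^2s>v_iX_{ii}^k .\tag{7}$$

Let $\mathbf p^*$ have $p_i^k=1/4$ for $i\in R_k$ and be zero elsewhere. Choose

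$$\psi_j'(x)=\nu_j+\tfrac14\tanh\big(x-I_j(\mathbf p^*)\big).$$

By (6) and (7), $\nabla\Phi(\mathbf p^*)$ vanishes on the support of $\mathbf p^*$ and is negative off it. So $\mathbf p^*$ maximizes $\Phi$, and every maximizer vanishes off that support. Since each $\psi_j$ is strictly convex, all maximizers give the same values $I_j$. By (5), each $B_k^{\mathsf T}$ is injective, so the maximizer is unique.

For large $n_0$, Lemma 1 now shows that at every equilibrium each splitter has at least two active sub-channels and a slack power constraint. Thus $\mathcal E_G\ge\delta M/10$.

*Part (b).* Use one anchor $j_k$ per sub-channel, with $\psi_{j_k}(x)=x$. Then $\Phi$ separates across users, and user $i$ pays the fixed price $X_{ij_k}^k$ on sub-channel $k$.

Call $i$ *eligible* if $X_i^{(1)}-X_i^{(2)}<1$, $X_i^{(2)}-X_i^{(3)}\ge1$, and its price on its best sub-channel is more than twice that on its second best. Users are eligible independently with probability $(1-e^{-1})e^{-2}/3>1/40$. By the Chernoff bound, at least $M/50$ are eligible.

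For an eligible user, let $f(r)$ be the least payment among feasible power vectors with $\sum_kX_{ii}^kp_i^k=r$. This function is convex, with $f(0)=0$ and $f(r)>0$ for $r>0$. Put $r^*=(X_i^{(1)}+X_i^{(2)})/2$. Choose $\varphi_i(r)=-\sigma e^{r^*-r}$, where $\sigma>0$ is a subgradient of $f$ at $r^*$. The other non-anchors may have any admissible $\varphi_i$.

Every maximizer of $\Phi$ attains $r^*$ at least payment. The only sub-channel that can attain $r^*$ alone is the best one. But $X_i^{(1)}\le2X_i^{(2)}$, so dividing unit power equally between the two best sub-channels attains $r^*$ at a strictly lower payment. Thus every maximizer uses at least two sub-channels. This is an open condition, and Lemma 1 completes the proof. ■

## V. Conclusions

In a dense Rayleigh cluster with polynomially bounded SNR and sufficiently many users per sub-channel, every price equilibrium is close to an assignment of at most two sub-channels to each user. For a network that forms one such cluster, the worst-case excess over all concave utilities is $M^{2/3}K^{1/3}$, up to logarithmic factors. Local optima for linear utilities are within $\tilde O(K)$ pairs of a one-sub-channel assignment.

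The bounds are asymptotic, and they are not informative for networks as small as those simulated in [1]. They also concern equilibria only, so more prices may be nonzero while an algorithm is converging. It remains open whether a utility fixed before the fading, such as $\log c$, can produce an excess of order $M^{2/3}K^{1/3}$.

## Appendix A: Proof of Proposition 1

Rescale the powers so that $n_0=1$. Put $r=\lceil12L\rceil$. We may assume $n\ge r$, since $\mathcal E_G\le nK$. Fix

$$\delta=c_0\min\{(K/n)^{1/3},1/L\},$$

where $c_0$ is a small absolute constant. Note that $\log(1/\delta)\le CL$.

For each $k$, define two matrices with rows $i\in G$ and columns $j=1,\dots,M$. Their entries are zero for $j=i$, and otherwise

$$A_{ij}^k=\frac{H_{ji}^k}{\min_{i'\in G}\ell_{ji'}},\qquad \hat A_{ij}^k=\frac{H_{ij}^k}{\min_{i'\in G}\ell_{i'j}} .$$

Then $J_i^k=1+(A^ky^k)_i$ and $\Pi_i^k=(\hat A^k\hat y^k)_i$, where

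$$y_j^k=p_j^k\min_{i\in G}\ell_{ji},\qquad \hat y_j^k=\pi_j^k\min_{i\in G}\ell_{ij}.$$

On $\Omega$, the entries with $j\ne i$ lie in $[e^{-L},\Lambda L]$, and $p_i^kH_{ii}^k\le\Lambda Ly_i^k$.

Let $\Omega'$ be the event that every $r\times r$ submatrix of each of these $2K$ matrices has entry sum at least $r^2/4$. Such a sum dominates a sum of $N\ge r^2/2$ independent unit exponentials, which is below $N/2$ with probability at most $e^{-N/6}$. So $\Omega'$ fails with probability at most $2KM^{2r}e^{-r^2/12}\le e^{-L}$.

The first lemma gives a short approximate description of all interference and price vectors.

*Lemma 2:* There is a deterministic set $\mathcal N$ of nonnegative integer vectors, with entries at most $e^{CL}$ and $\log|\mathcal N|\le CL^3/\delta^2$, that has the following property on $\Omega\cap\Omega'$. Let $A$ be one of the $2K$ matrices, and let $y\ge0$ be nonzero. Then there are $z\in\mathcal N$, a scale $0<\eta\le M\|y\|_\infty$, and a set $F\subseteq G$ with $|F|\le CL/\delta$ such that, for all $i\in G\setminus F$, we have $(Ay)_i>0$ and

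$$e^{-\delta}\le\frac{\eta(Az)_i}{(Ay)_i}\le e^\delta,\qquad\Lambda Ly_i\le\delta(Ay)_i .$$

*Proof:* Let $\tau$ be the $r$-th largest entry of $y$, and put $Y=\sum_j\min(y_j,\tau)\ge r\tau$. If $Y>0$, the vector with entries $r\min(y_j,\tau)/Y$ lies in $[0,1]^M$ and has sum $r$. It is therefore a convex combination of indicator vectors of $r$-element sets. On $\Omega'$, the average of $(Ay)_i$ over any $r$ rows is then at least $Y/4$. Hence fewer than $r$ rows have $(Ay)_i<Y/4$. This is also true if $Y=0$.

Let $F$ consist of these rows, together with the indices in $G$ that carry one of the $r$ largest entries of $y$ or satisfy $y_i>\delta Y/(4\Lambda L)$. The entries outside the largest $r$ sum to at most $Y$, so $|F|\le2r+4\Lambda L/\delta$. For $i\notin F$ we have $\Lambda Ly_i\le\delta(Ay)_i$ and

$$(Ay)_i\ge\rho:=\max\{Y/4,\ e^{-L}\|y\|_\infty\}>0.$$

Put $\eta=\delta^2\rho/(10\Lambda L^2)$. Round each $y_j/\eta$ to an adjacent integer $z_j$, independently and without bias. The error $\eta(Az)_i-(Ay)_i$ is a sum of independent centered terms, each bounded by $\Lambda L\eta$. Its variance is at most $\Lambda L\eta(Ay)_i$. For $i\notin F$, Bernstein's inequality shows that its absolute value exceeds $\delta(Ay)_i/2$ with probability at most

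$$2\exp\Big(-\frac{\delta^2(Ay)_i}{10\Lambda L\eta}\Big)\le2e^{-L}.$$

The expected number of nonzero $z_j$ is at most $r+Y/\eta\le CL^2/\delta^2$. By a union bound and Markov's inequality, some outcome has the required accuracy and at most twice this many nonzero entries. Its entries are at most $1+\|y\|_\infty/\eta\le e^{CL}$. Let $\mathcal N$ be the set of all nonnegative integer vectors that obey these two bounds. ■

The second lemma bounds the near-ties of one user whose environment is fixed. Let $X_k$ be finitely many independent unit exponentials. Fix $\alpha_k>0$ and $1\le\beta_k\le e^{C_1L}$, and put $\theta_k(a,b)=a\alpha_k+b\beta_k$. Call a set $D$ an *$\varepsilon$-support with parameters $a,b\ge0$* if

$$X_k\le e^\varepsilon\theta_k(a,b)\ \text{ for all }k,\qquad X_k\ge e^{-\varepsilon}\theta_k(a,b)\ \text{ for }k\in D .$$

Let $Z$ be the larger of two numbers: the maximum of $(|D|-1)^+$ over $\varepsilon$-supports with $b=0$, and the maximum of $(|D|-2)^+$ over all $\varepsilon$-supports. Set $Z=0$ if some $X_k\notin[e^{-L},L]$.

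*Lemma 3:* There is an absolute constant $c$ such that, if $e^{-C_1L}\le\varepsilon\le c/L$, then $\mathbb E\,e^Z\le1+C\varepsilon L^3$, where $C$ depends only on $C_1$.

*Proof:* First fix $b\ge0$. Let $a^*$ be the least $a\ge0$ such that $X_k\le\theta_k(a,b)$ for all $k$, and abbreviate $\theta_k=\theta_k(a^*,b)$. Almost surely, at most one index has $X_k=\theta_k$. Let $N_b$ be the number of indices with $X_k\le L$ and $e^{-4\varepsilon}\theta_k\le X_k<\theta_k$.

Condition on $a^*$ and on the index of equality, if there is one. The remaining $X_k$ are independent exponentials conditioned to lie below $\theta_k$. Index $k$ can be counted in $N_b$ only if $\theta_k\le2L$. In that case its conditional probability of being counted is at most

$$\frac{4\varepsilon\theta_k\,e^{4\varepsilon\theta_k}e^{-\theta_k}}{1-e^{-\theta_k}}\le C_2\varepsilon L\,e^{-\theta_k}\le-C_2\varepsilon L\log(1-e^{-\theta_k}),$$

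where $C_2$ is absolute and we used $\theta/(1-e^{-\theta})\le1+\theta$.

These probabilities sum to at most $C_2\varepsilon L\,\Xi$. Here $\Xi=-\log\Psi(a^*)$, and $\Psi(a)=\prod_k(1-e^{-\theta_k(a,b)})$ is the distribution function of $a^*$. Thus $\Pr(\Xi>x)\le e^{-x}$, and for integers $t\ge1$,

$$\Pr(N_b\ge t)\le\frac{(C_2\varepsilon L)^t\,\mathbb E\,\Xi^t}{t!}\le(C_2\varepsilon L)^t.\tag{8}$$

Now suppose all $X_k\in[e^{-L},L]$, and let $D$ be a nonempty $\varepsilon$-support. Multiply both parameters by $e^\varepsilon$. Then $X_k\le\theta_k(a,b)$ for all $k$, and $\theta_k(a,b)\le e^{2\varepsilon}X_k$ on $D$. In particular, $b\le2L$.

If $b>0$, round it up to the geometric grid that has ratio $e^\varepsilon$ and first point $\varepsilon e^{-(C_1+1)L}$. At most $CL/\varepsilon$ grid points can occur. After rounding, $\theta_k(a,b)\le e^{4\varepsilon}X_k$ on $D$. Lowering $a$ to $a^*$ preserves this inequality, so $|D|\le N_b+1$.

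Hence, for $t\ge1$, the event $Z\ge t$ implies that $N_0\ge t$ or that $N_b\ge t+1$ at some grid point. By (8),

$$\Pr(Z\ge t)\le(C_2\varepsilon L)^t+\frac{CL}\varepsilon(C_2\varepsilon L)^{t+1}\le CL^2(C_2\varepsilon L)^t .$$

Multiplying by $e^t$ and summing over $t\ge1$ proves the lemma. ■

We now prove the proposition. Assume $\Omega\cap\Omega'$, and take any price equilibrium. Condition (1) reads

$$X_{ii}^k\le T_i^k(a_i\Pi_i^k+b_i),\qquad a_i=\frac1{w_i\ell_{ii}},\quad b_i=\frac{\mu_i}{w_i\ell_{ii}},\tag{9}$$

with equality on active pairs. We modify its right side a bounded number of times. Multiplying it by $e^{O(\delta)}$ costs a relative error $O(\delta)$. So does changing it by at most $\delta e^{-L}$, since $X_{ii}^k\ge e^{-L}$.

*Step 1: Describing interference and prices.* If all prices on some sub-channel vanish, replace them by positive numbers so small that the right side of (9) changes by at most $\delta e^{-L}$.

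Apply Lemma 2 to $y^k$ and to $\hat y^k$, obtaining $(z^k,\eta_k)$ and $(\hat z^k,\zeta_k)$. If $y^k=0$, take $\eta_k=0$ and no exceptional indices. Let $F^k$ be the union of the two exceptional sets. Call $(i,k)$ *regular* if $i\in G\setminus F^k$.

For regular pairs, $T_i^k\le(1+\delta)J_i^k$. The right side of (9) may therefore be replaced by

$$\beta_i^k\big(a_i\zeta_kV_i^k+b_i\big),\qquad \beta_i^k=1+\eta_k(A^kz^k)_i,\quad V_i^k=(\hat A^k\hat z^k)_i.\tag{10}$$

The SNR hypothesis gives $\|y^k\|_\infty\le e^L$, so $\eta_k\le e^{2L}$. Hence $1\le\beta_i^k\le e^{CL}$. Since $V_i^k>0$ and $\hat z^k$ is integer valued, we also have $e^{-L}\le V_i^k\le e^{CL}$.

Replace $\eta_k$ by zero if it is below $e^{-C'L}$, for a sufficiently large $C'$. Otherwise, round $\log\eta_k$ to a multiple of $\delta$. Round each $\log\zeta_k$ in the same way.

*Step 2: Bounding the price scales.* The $\zeta_k$ can still be arbitrarily far apart. Choose a multiple $\Delta$ of $\delta$, with $\Delta\le CL$, so large that on regular pairs the term $\beta_i^ka\zeta_kV_i^k$ is

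- below $\delta e^{-L}$ whenever $\log(a\zeta_k)<-\Delta/2$;
- above $3L$ whenever $\log(a\zeta_k)>\Delta/2$.

Sort the numbers $\log\zeta_k$ and shorten every gap longer than $\Delta$ to $\Delta+\delta$. Translate them so that the smallest is zero.

For each user, we can change $a_i$ so that every value $\log(a_i\zeta_k)$ in the window $[-\Delta/2,\Delta/2]$ is unchanged, and every other value stays on the same side of the window. Indeed, if the window contains some value, keep that value fixed. If it contains none, it lies beyond all the values or inside a gap that remains longer than $\Delta$.

For values to the left of the window, (10) changes by at most $\delta e^{-L}$. For values to the right, the pair is inactive, and (10) exceeds $3L$ both before and after the change. So the approximate form of (9) persists. Now each $\log\zeta_k$ is a multiple of $\delta$ in $[0,K(\Delta+\delta)]$.

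*Step 3: Counting.* Call the list $(z^k,\hat z^k,\eta_k,\zeta_k,F^k)_{k\le K}$ a *pattern*. The patterns belong to a deterministic set $\mathcal P$ with

$$\log|\mathcal P|\le CKL^3/\delta^2 .$$

Steps 1 and 2 show that the active regular sub-channels of user $i$ form an $\varepsilon$-support among its regular sub-channels. Here $\varepsilon$ is an absolute constant times $\delta$, and the coefficients are $\alpha_k=\beta_i^k\zeta_kV_i^k$ and $\beta_k=\beta_i^k$. Moreover, $b_i=0$ if the user's power constraint is slack. With $Z_i$ the variable of Lemma 3 for user $i$, we obtain

$$\mathcal E_G\le\sum_{i\in G}Z_i+\sum_k|F^k|.\tag{11}$$

For a fixed pattern, the coefficients $\alpha_k,\beta_k$ depend only on the cross gains. Condition on those gains, and discard the patterns whose coefficients violate the hypotheses of Lemma 3. For each remaining pattern, $Z_i$ is a function of the direct gains of user $i$, so the $Z_i$ are independent. For small $c_0$, Lemma 3 and Markov's inequality give

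$$\Pr\Big(\sum_{i\in G}Z_i>Cn\delta L^3+\log|\mathcal P|+L\Big)\le\frac{e^{-L}}{|\mathcal P|}.$$

Take a union bound over patterns and add the failure probabilities of $\Omega$ and $\Omega'$. The total is at most $2e^{-L}+1/(4M^2)\le M^{-2}$. Outside this event, (11) and $|F^k|\le CL/\delta$ give

$$\mathcal E_G\le CL^3\big(n\delta+K/\delta^2\big)$$

for every equilibrium. Substituting $\delta$ gives (2). The exceptional event does not involve the utilities, the power limits or the noise level. ■

## References

[1] C. Shi, R. A. Berry, and M. L. Honig, "Distributed interference pricing for OFDM wireless networks with non-separable utilities," in *Proc. CISS*, 2008.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, pp. 1074–1084, 2006.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

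[4] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," arXiv:1302.0756.

[5] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Dynamic power allocation games in parallel multiple access channels," arXiv:1011.5610.

[6] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Distributed learning policies for power allocation in multiple access channels," arXiv:1103.3541.

[7] F. Meshkati, M. Chiang, H. V. Poor, and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multi-carrier CDMA systems," arXiv:cs/0512014.

[8] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[9] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758.

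[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[11] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[12] X. Chen, J. Peng, and S. Zhang, "Sparse solutions to random standard quadratic optimization problems," *Math. Program.*, vol. 141, 2013.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, 2007.
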